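\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Df}{Definition}[section]
\newtheorem{Th}[Df]{Theorem}
\newtheorem{Co}[Df]{Corollary}
\newtheorem{Pro}[Df]{Proposition}
\newtheorem{Ex}[Df]{Example}
\newtheorem{Rem}[Df]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:~}}{\hfill$\Box$\par\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{The price of anarchy in a single server queue\\ when travel takes time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

Hassin, Nowik and Shaki studied an observable server whose customers are spread over a city and pay for the trip to it. In their model a trip takes no time. As the radius $x_e$ of profitable trips grows, the price of anarchy (PoA) of their loss system tends, when it converges, to a number $L$ determined by the customers' locations. For a uniform $d$-dimensional city, $L=d+1$.

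This work lets trips take time, so that a customer acts on a state that may change before he arrives. We assume that $1<L<\infty$ and that the service time has a density. We determine the PoA of the loss system as $x_e\to\infty$, uniformly over all travel speeds and all equilibria. The limit is $L$ when travel is very fast or very slow, it is $1$ on a wide range of speeds in between, and it is explicit in both transitions.

In particular, suppose that travel costs $c$ per unit of time and that the speed tends to infinity. Then the PoA tends to $L/(L-(L-1)p)$, which is smaller than $L$. Here $p$ is the largest root of $p=1-e^{-\theta p}$, and $\theta$ is the server's maximal rate of net reward divided by $c$. There is a phase transition at $\theta=1$, and a larger reward can reduce the limiting social benefit if and only if $L>2$. For a system with a queue, exponential service, and fixed reward and waiting cost, we prove the same law up to an explicit factor.

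\medskip
\noindent{\bf Keywords:} price of anarchy; travel time; delayed information; observable queue; phase transition.

\section{Introduction}

The study of strategic customers in queues (see \cite{HH,H}) began with Naor \cite{N}. In his model a customer sees the number of customers in an M/M/1 system with service rate $\mu$. He weighs a reward $R$ against a waiting cost of $c_w$ per unit of time, and joins if the balance is favourable. Such customers join more often than a planner would want. The resulting loss is measured by the price of anarchy, the optimal social benefit divided by the social benefit in equilibrium. Gilboa-Freedman, Hassin and Kerner \cite{GHK} analysed this ratio for Naor's model.

Hassin, Nowik and Shaki \cite{HNS} placed the customers in a city. Those within distance $x$ of the server appear at rate $\lambda(x)=\int_0^x h(y)\dd y$, and a trip of length $x$ costs $c_tx$. In a loss system, a customer who sees an idle server comes if his distance is less than $x_e=(R-c_w/\mu)/c_t$. Their main formula \cite[Theorem 3.6]{HNS} states that, for unbounded $\lambda$, the limit of the PoA as $x_e\to\infty$ is
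\begin{equation}\label{L}
L=\lim_{x\to\infty}\frac{\int_0^x h(y)\dd y}{\int_0^x(1-y/x)h(y)\dd y}
 =\lim_{x\to\infty}\frac{x\lambda(x)}{\int_0^x\lambda(y)\dd y},
\end{equation}
whenever this limit exists. They also showed that the PoA is unbounded when there is a queue. Moshkovitz, Nowik and Shaki \cite{MNS} extended the model to two servers.

The model of \cite{HNS} assumes that travel is instantaneous. If a trip takes time, a customer who sees an idle server may be overtaken and make the trip for nothing. A customer who sees a busy server may set out anyway, hoping that it will be free when he arrives. The arrival rate at the server then depends on the whole recent history of the system, and the number of customers is no longer a Markov chain, even with exponential service.

The closest work on this difficulty is that of Hassin and Roet-Green \cite{HR}, whose customers observe the queue and then travel to it. They prove that a symmetric equilibrium exists and, because of the complexity of the model, compute it numerically. We adopt their order of events, with travel times determined by location. Old information and travel delays have also been studied in load balancing, where the routing rule is prescribed; see Mitzenmacher \cite{M} and He, Yang and Yu \cite{HYY}. We know of no earlier explicit formula for the PoA of an observable queue with positive travel times.

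In this paper customers travel at speed $v$. The speed matters through two numbers,
\[
\theta=\frac{\mu x_e}{v},\qquad \gamma=\frac{x_e\lambda(x_e)}{v}.
\]
The first is the duration of the longest profitable trip, measured in mean service times. The second is the expected number of customers within distance $x_e$ who appear during that trip. Assume that $1<L<\infty$ and that the service time has a density. We prove that in the loss system, as $x_e\to\infty$,
\begin{equation}\label{main}
\frac1{\PoA}=1-\Bigl(1-\frac1L\Bigr)\bigl(p(\theta)+f(\gamma)\bigr)+o(1),
\end{equation}
uniformly over all speeds and all equilibria. Here $p(\theta)$ is the largest root of $p=1-e^{-\theta p}$. It is the familiar survival probability of a branching process with Poisson$(\theta)$ offspring, and it vanishes for $\theta\le1$. The function $f$, defined in \eqref{f}, decreases from $f(0)=1$ to $f(\infty)=0$. From the fastest travel to the slowest, the limits are as follows.
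\begin{center}
\begin{tabular}{ll}
range of speeds & limit of the PoA\\ \hline
$\gamma\to0$ & $L$\\
$\gamma\to\gamma_\infty\in(0,\infty)$ & $L/\bigl(L-(L-1)f(\gamma_\infty)\bigr)$\\
$\gamma\to\infty$ and $\theta\le1$ & $1$\\
$\theta\to\theta_\infty\in(1,\infty)$ & $L/\bigl(L-(L-1)p(\theta_\infty)\bigr)$\\
$\theta\to\infty$ & $L$
\end{tabular}
\end{center}
The first line is the value found in \cite{HNS}. The third shows that travel time can remove the inefficiency altogether. Near customers overtake far ones, so each service goes to a customer for whom it is cheap, as it would under an optimal toll. When $\theta>1$, customers start travelling to a busy server, and their wasted trips bring the inefficiency back.

The case in which the cost of a trip is the value of the time it takes is of special interest. Then $c_t=c/v$, and $\theta$ does not depend on $v$. As $v\to\infty$ every given trip becomes instantaneous, but the PoA does not approach the value $L$ of the instantaneous model. It tends to $1$ if $\theta\le1$, and to a number strictly between $1$ and $L$ otherwise. In this limit we also show that raising the reward can lower the social benefit if and only if $L>2$. This happens in a uniform planar city but not in a linear one.

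For a queue with exponential service and fixed $R$ and $c_w$, we prove the same law with an explicit extra factor. If the waiting room is unlimited and $c\ge c_w$, the limit as $v\to\infty$ does not depend on the customers' locations at all.

The proofs do not solve for the stationary distribution, and they do not assume threshold strategies. The main step is to show that in every equilibrium the customers attracted by earlier vacancies have a negligible effect on the present one. The tools are standard Palm calculus \cite{BB} and regular variation \cite{BGT}. The latter was used for limits of the PoA in routing games by Colini-Baldeschi et al.\ \cite{CCMS}.

\section{Model description}

A single server is located at the origin. We assume the following.
\begin{enumerate}
\item The times at which customers appear and their distances form a Poisson process with intensity $h(x)\dd x\dd t$, where $\lambda(x)=\int_0^xh(y)\dd y<\infty$ for all $x$.
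\item The limit $L$ in \eqref{L} exists and $1<L<\infty$. We write $d=L-1$.
\item When he appears, a customer knows his distance and sees the number of customers in the system. He does not see those on the road. He decides at once whether to travel.
\item A trip from distance $x$ costs $c_tx$ and lasts $x/v$, where $0<v<\infty$. It cannot be interrupted.
\item Service is worth $R$, time in the system costs $c_w>0$ per unit, and $\nu=R\mu/c_w>1$. Customers are risk neutral.
\item Service times are independent, with distribution $G$ and mean $1/\mu$. In the \emph{loss system} the capacity is $K=1$, and $G$ is any distribution with a density. In the \emph{system with a queue} the capacity is $K\le\infty$, the discipline is FCFS, and $G$ is exponential.
\item On reaching the server, a customer joins if there is room and joining has a strictly positive expected benefit. Otherwise he leaves for good.
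\end{enumerate}

The number of customers in the system never exceeds $N=\min\{K,\lceil\nu\rceil-1\}$. A traveller who finds $n<N$ customers gains $w_n=R-(n+1)c_w/\mu$, and we put $w_N=0$. Let $r=w_0$ and $w=w_{N-1}$ be the values of the first and the last place, and define
\[
x_e=\frac{w}{c_t},\qquad \rho=\frac{\lambda(x_e)}{\mu},\qquad \theta=\frac{\mu x_e}{v},\qquad \gamma=\theta\rho .
\]
In the loss system $N=1$ and $w=r$, so this agrees with the introduction.

In all limits, $h$, $G$ and $K$ are fixed and $x_e\to\infty$. The parameters $R,c_w,c_t,v$ may vary in any way, provided that $r/w$ stays below a constant $\omega\geq 1$. This is no restriction in the loss system. With a queue it holds when $R$ and $c_w$ are fixed.

\medskip
It is convenient to take $1/\mu$ as the unit of time and $w$ as the unit of money, and to describe a customer by his travel time $\tau$. Then $1\le w_n\le\omega$ for $n<N$, and a trip costs $\tau/\theta$. Customers with travel time at most $\tau$ appear at rate $\Lambda(\tau)=\lambda(v\tau/\mu)/\mu$, so that $\Lambda(\theta)=\rho$. Those with $\tau>\omega\theta$ never gain from travelling, and we ignore them. These units are used up to Theorem \ref{T}.

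Put $J(x)=\int_0^x\lambda(y)\dd y$. By \eqref{L}, $xJ'(x)/J(x)\to L$. Integrating gives $J(sx)/J(x)\to s^L$, and using \eqref{L} again gives $\lambda(sx)/\lambda(x)\to s^d$. In particular $\rho\to\infty$. Moreover, for any time scale $t$ depending on the parameters,
\begin{equation}\label{RV}
\Lambda(t)\to\infty\quad\Longrightarrow\quad \frac{\Lambda(st)}{\Lambda(t)}\to s^d\quad\text{locally uniformly in } s\ge0 .
\end{equation}
Let $\ell$ be the measure with $\ell[0,s]=s^d$. Note that $\int_0^bs\,\ell(\mathrm ds)=(d/L)\,b^L$.

A \emph{strategy} is a measurable family $q=(q_0,\dots,q_N)$, where $q_n(\tau)$ is the probability that a customer with travel time $\tau$ sets out when he sees $n$ customers. Let $X(t)$ be the number in the system. Label each customer by the time at which he would reach the server. The labelled customers again form a Poisson process with intensity $\mathrm d\Lambda(\tau)\dd t$, and $X$ before time $t$ depends only on customers with smaller labels. Hence, given the history of the system, travellers reach the server at rate
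\begin{equation}\label{A}
A(t)=\int q_{X(t-\tau)}(\tau)\dd\Lambda(\tau).
\end{equation}
For the same reason, a customer's own trip does not affect the state he finds. For the stationary process define
\[
\pi_n=P(X(0)=n),\qquad g_n(\tau)=E\bigl[\one\{X(0)=n\}\,w_{X(\tau)}\bigr].
\]
A customer who sees $n$ and travels expects $g_n(\tau)/\pi_n-\tau/\theta$. So $q$ is an \emph{equilibrium} if, for every $n$ and $\Lambda$-almost every $\tau$,
\[
q_n(\tau)=1\ \text{ when } g_n(\tau)>\pi_n\tau/\theta,\qquad q_n(\tau)=0\ \text{ when } g_n(\tau)<\pi_n\tau/\theta .
\]

\begin{Pro}\label{exist}
Every strategy determines a unique stationary process, and an equilibrium exists.
\end{Pro}

\begin{proof}
Take a Poisson process of rate $\bar\Lambda=\Lambda(\omega\theta)$ with independent uniform marks $U$. A point at time $t$ is a traveller if $U\bar\Lambda\le A(t)$. In the loss system each point also carries a service time. With a queue, services end at the ticks of an independent Poisson clock of rate $1$.

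Call $t$ \emph{clear} in the loss system if every point before $t$, had it entered service, would have left before $t-\omega\theta$. With a queue, call $t$ clear if $[t-\omega\theta-1,t]$ contains no point and its first unit of time contains $N$ ticks. These events have positive probability, so by ergodicity there are clear times arbitrarily far in the past. At a clear time $X=0$ on $[t-\omega\theta,t]$ for every strategy, and from then on \eqref{A} determines $X$ point by point. This proves the first claim.

The strategies form a convex, compact and metrizable set in the weak$^*$ topology of $L^\infty(\Lambda)^{N+1}$. Let $q^j\to q$, and use the same input for all these strategies. For a fixed path of $X$, the rate \eqref{A} is continuous in the strategy. Almost surely no point has $U\bar\Lambda=A(t)$ under $q$. Only finitely many points lie between a negative clear time and $\omega\theta$. By induction over these points, the processes for $q^j$ and $q$ coincide on this interval for all large $j$. Hence $\pi_n$, and $g_n$ as an element of $L^1(\Lambda)$, are continuous in $q$.

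The best replies to $q$ are the maximizers of $\sum_n\int q'_n\,(g_n-\pi_n\tau/\theta)\dd\Lambda$ over $q'$. This expression is linear in $q'$ and jointly continuous in $(q,q')$. The best reply correspondence therefore has a closed graph and nonempty convex values, and it has a fixed point by Glicksberg's theorem \cite{G}.
\end{proof}

\section{The social benefit in equilibrium}

This section treats both systems together. The social benefit per unit of time is $W=\Gamma-C$, where
\[
\Gamma=\sum_n\int q_ng_n\dd\Lambda,\qquad C=\sum_n\pi_n\int q_n\frac\tau\theta\dd\Lambda
\]
are the gains at the server and the travel costs. In equilibrium,
\begin{equation}\label{W}
W=\sum_{n=0}^N\int\Bigl(g_n(\tau)-\pi_n\frac\tau\theta\Bigr)^+\dd\Lambda(\tau).
\end{equation}

Fix a sequence of parameters with $x_e\to\infty$, and an equilibrium for each term. We omit the index of the sequence. Customers who set out when they see a full system are called \emph{speculators}. Write $\pi=1-\pi_N$ and $\bar w=E\,w_{X(0)}$, and define $\delta$ by
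\[
\delta\,\Lambda(\theta\delta)=1 .
\]
In the original units this reads $\delta\lambda(\delta x_e)=\mu$. Hence $\delta\to0$ whatever the speed, and \eqref{RV} applies with $t=\theta\delta$.

\begin{Pro}\label{apriori}
In every equilibrium:
\begin{enumerate}
\item[(a)] $C\le\omega$ and $W\le\omega$.
\item[(b)] $W\ge\int(\bar w-\tau/\theta)^+\dd\Lambda$ and $\pi\le\bar w\le2\omega\delta$.
\item[(c)] $\Gamma\to1$.
\item[(d)] Speculators have $\tau\le\theta\bar w/\pi_N$, which is eventually at most $4\omega\theta\delta$.
\end{enumerate}
\end{Pro}

\begin{proof}
Transitions from $n+1$ to $n$ occur at rate $\pi_{n+1}$. With exponential service this is immediate, and in the loss system it is Little's law. Transitions from $n$ to $n+1$ have the same rate, so $\Gamma=\sum_{n<N}w_n\pi_{n+1}$. Thus $\Gamma\le\omega$, and (a) follows because $W\ge0$.

Since $\sum_ng_n(\tau)=\bar w$, the first claim in (b) follows from \eqref{W}. It gives $(\bar w/2)\Lambda(\theta\bar w/2)\le\omega$. If $\bar w>2\omega\delta$, the left-hand side would exceed $\omega\delta\Lambda(\theta\delta)=\omega$. Also $\pi\le\bar w$, because $w_n\ge1$ for $n<N$. This proves (b), and shows that $\pi\to0$.

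Finally, (c) follows from $\pi_N\le\Gamma\le\pi_N+\omega\pi$, and (d) from $g_N\le\bar w$.
\end{proof}

A \emph{vacancy} is a sojourn in state $N-1$ that begins with a service completion. In the loss system it is an idle period. Vacancies begin at rate $\pi_N$. Let $P^0$ be the Palm distribution given that a vacancy begins at time $0$, let $T$ be its length, and put
\[
F(a)=P^0(T>a),\qquad M(t)=\int_0^tF(a)\dd a .
\]
We use two standard formulas \cite[Chapter 1]{BB}. By Campbell's formula, the expected number of vacancies that begin in a time set $I$, and have a given property that may depend on the starting time $t$, is $\pi_N$ times the integral over $t\in I$ of the Palm probability of that property. By Papangelou's formula, if $\Psi\geq 0$ is determined by the history before time $0$, then
\[
E^0\Psi=\pi_N^{-1}E\bigl[\one\{X(0)=N\}\,k(Y)\,\Psi\bigr].
\]
Here $k$ is the hazard rate of $G$ and $Y$ is the elapsed service time. With exponential service $k\equiv1$, and in the loss system $Y$ has distribution $G$ under $P^0$. For $0\le\Psi\le1$ and any $B\geq1$ we obtain
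\[
E^0\Psi\le\frac{B}{\pi_N}E\Psi+\int\one\{k>B\}\dd G .
\]
The last term tends to $0$ as $B\to\infty$. Hence, for such variables $\Psi$,
\begin{equation}\label{palm}
E\Psi\to0\quad\Longrightarrow\quad E^0\Psi\to0 .
\end{equation}

If the system had always been full before the present vacancy, travellers would arrive at age $a$ of the vacancy at rate
\[
\alpha(a)=\int_{\tau\le a}q_{N-1}\dd\Lambda+\int_{\tau>a}q_N\dd\Lambda .
\]
The next proposition shows that the actual history makes no difference in the limit.

\begin{Pro}\label{echo}
For every fixed $B$,
\[
\sup_{a\le B\delta}\Bigl|F(a)-\exp\Bigl(-\int_0^a\alpha(u)\dd u\Bigr)\Bigr|\to0 .
\]
\end{Pro}

\begin{proof}
While the vacancy lasts, \eqref{A} gives $A(a)=\alpha(a)+D(a)$, where $D(a)$ is determined by the history before time $0$ and
\[
|D(a)|\le Z(a):=\int_{\tau>a}\one\{X(a-\tau)<N\}\bigl(q_{X(a-\tau)}(\tau)+q_N(\tau)\bigr)\dd\Lambda(\tau).
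\]
If $N>1$, the vacancy may also end by a service completion, at rate $1$. So
\[
F(a)=e^{-a\one\{N>1\}}\,E^0\exp\Bigl(-\int_0^a(\alpha+D)\dd u\Bigr).
\]
Both $\alpha$ and $\alpha+D$ are nonnegative. The supremum in the statement is therefore at most
\[
B\delta+E^0\min\Bigl\{1,\int_0^{B\delta}Z(a)\dd a\Bigr\}.
\]
By \eqref{palm}, it suffices to show that $\delta\sup_aEZ(a)\to0$. By stationarity,
\[
EZ(a)\le\sum_{n<N}\pi_n\int q_n\dd\Lambda+\pi\int q_N\dd\Lambda .
\]
Fix $B'$ and split the integrals at $\tau=B'\theta\delta$. The shorter trips contribute at most $2\pi\Lambda(B'\theta\delta)$. Each longer trip costs at least $B'\delta$, so once $\pi\le\pi_N$ the longer trips contribute at most $C/(B'\delta)$. Hence
\[
\delta\,EZ(a)\le2\pi\,\frac{\Lambda(B'\theta\delta)}{\Lambda(\theta\delta)}+\frac\omega{B'} .
\]
The first term tends to $0$ by \eqref{RV}, and $B'$ is arbitrary.
\end{proof}

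We next express the gains from a trip in terms of $F$.

\begin{Pro}\label{gains}
There is a sequence $\eta\to0$ such that, for all $\tau\geq0$:
\begin{enumerate}
\item[(a)] $g_{N-1}(\tau)\ge\pi_N\int_\tau^\infty F(a)\dd a$.
\item[(b)] $g_N(\tau)/\pi_N\ge M(t)-\eta t$ for all $t\le\tau$.
\item[(c)] $g_N(\tau)/\pi_N\le\min\{M(\tau)+\omega\tau^2,\ \omega\tau\}$.
\end{enumerate}
\end{Pro}

\begin{proof}
By Campbell's formula, the right-hand side of (a) is the probability that a single vacancy covers $[0,\tau]$. On this event the customer gains $1$.

A speculator who leaves at time $0$ gains $1$ if he finds a vacancy of age less than $t$. Hence
\[
g_N(\tau)\ge\pi_N\int_0^tP^0\bigl(T>a,\ X(a-\tau)=N\bigr)\dd a .
\]
This gives (b) with $\eta=\sup_{u>0}P^0(X(-u)<N)$, which tends to $0$ by \eqref{palm}.

Suppose that $X(0)=N$ and $X(\tau)<N$. One possibility is that $\tau$ lies in a vacancy that began in $(0,\tau]$, which has probability $\pi_NM(\tau)$ and gives a gain of $1$. Otherwise $N>1$ and two services were completed in $(0,\tau]$, which has probability at most $\pi_N\tau^2$. In either case some vacancy began in $(0,\tau]$, and this has probability at most $\pi_N\tau$. This proves (c).
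\end{proof}

We can now compute the limit of $W$. For $0\le\theta<\infty$, let $p(\theta)$ be the largest root in $[0,1]$ of
\[
p=1-e^{-\theta p},
\]
and put $p(\infty)=1$. For $0\le\gamma<\infty$, let
\begin{equation}\label{f}
f(\gamma)=e^{-\xi},\quad\text{where $\xi\ge0$ solves}\quad
\gamma=L\xi\Bigl(1+L\xi\int_0^1e^{\xi(1-t^L)}\dd t\Bigr)^{L},
\end{equation}
and put $f(\infty)=0$. The right-hand side of the equation for $\xi$ increases strictly from $0$ to $\infty$, so $f$ is well defined and strictly decreasing. Both functions are continuous on $[0,\infty]$.

There are three ranges of speed. In each of them it is enough to find the stated limit along a subsequence of any given subsequence, so we pass to subsequences freely. In particular, if $\Lambda(t)\to\infty$, then by \eqref{RV} we may assume that the measures $q_n(ts)\Lambda(t\,\mathrm ds)/\Lambda(t)$ converge on bounded intervals to a measure $\sigma\le\ell$. Since $\sigma$ has no atoms, their distribution functions converge as well.

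\begin{Pro}[Fast travel]\label{fast}
If $\gamma\to\gamma_\infty<\infty$, then $W\to1-(d/L)f(\gamma_\infty)$.
\end{Pro}

\begin{proof}
Here $\theta=\gamma/\rho\to0$. Eventually $\omega\theta<1$, so by Proposition \ref{gains}(c) there are no speculators.

We first bound the sojourn times. By \eqref{RV}, $A(t)\le\Lambda(\omega\theta)\le c_1\rho$ for a constant $c_1$. A customer with $\tau\le\theta$ who sees $n<N$ gains at least $1$ if nobody reaches the server during his trip. This has probability at least $e^{-c_1\gamma}$. So there is a constant $c_2>0$ such that $q_n=1$ on $[0,c_2\theta]$ for every $n<N$ with $\pi_n>0$. Once the system has had room for a time $c_2\theta$, the arrival rate is at least $\Lambda(c_2\theta)\ge c_3\rho$, where $c_3>0$. Consequently, whatever the past,
\begin{equation}\label{tail}
P(\text{a sojourn in a state } n<N \text{ exceeds } c_2\theta+t)\le e^{-c_3\rho t}.
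\end{equation}
All these sojourns thus have mean $O(1/\rho)$. Those that are not vacancies begin with a transition between two states below $N$, and such transitions have total rate at most $2\pi$. They therefore occupy a fraction $o(1/\rho)$ of the time. Hence
\begin{equation}\label{occ}
\pi_{N-1}=\pi_N\int_0^\infty F(a)\dd a+o(1/\rho)=O(1/\rho),\qquad \sum_{n<N-1}\pi_n=o(1/\rho).
\end{equation}
A customer who sees $N-1$ finds room only if the state does not change or a service is completed during his trip. The latter has conditional probability at most $G(\omega\theta)$, which tends to $0$. Together with Proposition \ref{gains}(a), this gives
\begin{equation}\label{gfast}
g_{N-1}(\tau)=\pi_N\int_\tau^\infty F(a)\dd a+o(1/\rho)\qquad\text{uniformly in }\tau\le\omega\theta .
\end{equation}

Let $\sigma$ be the limit of $q_{N-1}(\theta s)\Lambda(\theta\,\mathrm ds)/\rho$ on $[0,\omega]$. Then $\alpha(u/\rho)/\rho\to\sigma[0,u/\gamma_\infty]$ boundedly for $u>0$, where $u/0=\infty$. Eventually $1/\rho\le1/\Lambda(\theta\delta)=\delta$, so Proposition \ref{echo} gives
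\[
F(u/\rho)\to\bar F(u)=\exp\Bigl(-\int_0^u\sigma[0,t/\gamma_\infty]\dd t\Bigr).
\]
By \eqref{tail} the convergence is dominated. Put $m=\int_0^\infty\bar F(u)\dd u$. By \eqref{occ} and \eqref{gfast}, $\rho\pi_{N-1}\to m$ and
\[
\frac{g_{N-1}(\theta s)}{\pi_{N-1}}\to\frac1m\int_{\gamma_\infty s}^\infty\bar F(u)\dd u\qquad\text{uniformly in }s\le\omega .
\]
The limit is continuous and nonincreasing in $s$, and equals $1$ at $s=0$. It crosses the cost $s$ at a unique point $s_0\in(0,1]$. The equilibrium condition therefore makes $\sigma$ the restriction of $\ell$ to $[0,s_0]$. By \eqref{occ}, the states below $N-1$ contribute $o(1)$ to the travel costs, so $C\to(d/L)\,m s_0^L$.

Put $\xi=\gamma_\infty s_0^L/L$. Then $\bar F(\gamma_\infty s_0t)=e^{-\xi t^L}$ for $0\le t\le1$, and beyond $\gamma_\infty s_0$ the function $\bar F$ decays at rate $s_0^d$. The definitions of $s_0$ and $m$ become
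\[
s_0m=e^{-\xi}s_0^{-d},\qquad m=\gamma_\infty s_0\int_0^1e^{-\xi t^L}\dd t+e^{-\xi}s_0^{-d}.
\]
The first equation says that $ms_0^L=e^{-\xi}$. Multiplying the second by $e^\xi s_0^d$ then gives
\[
\frac1{s_0}=1+L\xi\int_0^1e^{\xi(1-t^L)}\dd t .
\]
Since $\gamma_\infty=L\xi s_0^{-L}$, the number $\xi$ solves \eqref{f}. Thus $C\to(d/L)f(\gamma_\infty)$, while $\Gamma\to1$.
\end{proof}

The phase transition in the next range has a simple explanation. On a very short trip of duration $\tau$, a speculator gets a place with probability about $\tau$ and pays $\tau/\theta$. So speculation pays only if $\theta>1$. If on average $z$ other speculators arrive during his trip, competition multiplies his chance by $(1-e^{-z})/z$. The marginal speculator breaks even, which gives $z=\theta(1-e^{-z})$.

\begin{Pro}[Intermediate speeds]\label{middle}
If $\gamma\to\infty$ and $\theta\to\theta_\infty<\infty$, then $W\to1-(d/L)\,p(\theta_\infty)$.
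\end{Pro}

\begin{proof}
\emph{Step 1: the time scale.} Define $\varepsilon$ by $\varepsilon\Lambda(\varepsilon)=1$. If $\theta\le B\varepsilon$ along a subsequence, then
\[
1\ge(\theta/B)\Lambda(\theta/B)\sim\gamma B^{-L}\to\infty,
\]
which is impossible. So $\varepsilon/\theta\to0$. Hence $\varepsilon\to0$, and \eqref{RV} applies with $t=\varepsilon$.

Let $\theta'=\max\{1,\theta\}$. The increasing function $t\Lambda(t)$ is at least $1$ at $t=\theta'\delta$. It is at least $\theta$ at $t=\theta'\varepsilon$, and equals $\theta$ at $t=\theta\delta$. Therefore
\[
\varepsilon\le\theta'\delta\qquad\text{and}\qquad\theta\delta\le\theta'\varepsilon .
\]
The first inequality allows us to use Proposition \ref{echo} for $a\le B\varepsilon$. By the second and Proposition \ref{apriori}(d), speculators have $\tau\le B_0\varepsilon$ for a constant $B_0$.

The system fills up at rate $\pi_N\le1$, so $\sum_{n<N}g_n(\tau)\ge\pi-\tau$. Keeping only $n<N$ and $\tau\le\varepsilon$ in \eqref{W}, we get $\omega\ge(\pi-\varepsilon-\pi\varepsilon/\theta)/\varepsilon$. Hence $\pi=O(\varepsilon)$.

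\emph{Step 2: near customers who see the last free place travel.} Fix $B$. We have $\alpha(a)\le\Lambda(\max\{a,B_0\varepsilon\})$, so $\varepsilon\alpha$ is bounded on $[0,(B+1)\varepsilon]$. By Proposition \ref{echo}, $F((B+1)\varepsilon)$ stays away from $0$. For $\tau\le B\varepsilon$, Proposition \ref{gains}(a) gives
\[
g_{N-1}(\tau)\ge\pi_N\,\varepsilon\,F((B+1)\varepsilon),
\]
whereas $\pi_{N-1}\tau/\theta=O(\varepsilon^2/\theta)=o(\varepsilon)$. So eventually $q_{N-1}=1$ on $[0,B\varepsilon]$.

\emph{Step 3: the speculators.} Let $\sigma$ be the limit of $\varepsilon q_N(\varepsilon s)\Lambda(\varepsilon\,\mathrm ds)$. By Step 2 and Proposition \ref{echo},
\[
F(\varepsilon s)\to\bar F(s)=\exp\Bigl(-\int_0^s\bigl(u^d+\sigma(u,\infty)\bigr)\dd u\Bigr)
\]
locally uniformly. Put $\bar M(s)=\int_0^s\bar F(u)\dd u$. By Proposition \ref{gains}(b) and (c),
\begin{equation}\label{spec}
\frac{g_N(\varepsilon s)}{\pi_N\,\varepsilon s}\to\frac{\bar M(s)}s\qquad\text{uniformly for bounded }s>0 .
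\end{equation}
A customer speculates if the left-hand side exceeds $1/\theta$, and does not if it is smaller. The right-hand side decreases strictly from $1$ to $0$. Put $b=0$ if $\theta_\infty\le1$, and otherwise let $b>0$ solve $\bar M(b)/b=1/\theta_\infty$. Then $\sigma$ is the restriction of $\ell$ to $[0,b]$, and so
\begin{equation}\label{ode}
-\bar F'(s)=\max\{s,b\}^d\,\bar F(s).
\end{equation}
Write $p=p(\theta_\infty)$. If $\theta_\infty>1$, then $\bar F(s)=e^{-sb^d}$ for $s\le b$, and the equation for $b$ reads $b^L=\theta_\infty(1-e^{-b^L})$. Hence $b^L=\theta_\infty p$. The speculators' travel costs then tend to
\begin{equation}\label{waste}
\frac1{\theta_\infty}\int_0^bs\,\ell(\mathrm ds)=\frac dL\,p .
\end{equation}
Since $\Gamma\to1$, we conclude that $\limsup W\le1-(d/L)p$. This also holds for $\theta_\infty\le1$, where $p=0$.

\emph{Step 4: the lower bound.} By \eqref{W}, for every $B$,
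\[
W\ge\int_0^{b\varepsilon}\Bigl(g_N-\pi_N\frac\tau\theta\Bigr)\dd\Lambda+\int_0^{B\varepsilon}\Bigl(g_{N-1}-\pi_{N-1}\frac\tau\theta\Bigr)\dd\Lambda .
\]
By \eqref{spec} and \eqref{waste}, the first integral tends to
\[
\int_0^b\bar M(s)\,\ell(\mathrm ds)-\frac dLp=\int_0^b(b^d-u^d)\bar F(u)\dd u-\frac dLp .
\]
In the second integral the travel costs are $O(\varepsilon/\theta)$. By Proposition \ref{gains}(a), its lower limit is at least
\[
\int_0^B\int_s^B\bar F(u)\dd u\;\ell(\mathrm ds)=\int_0^Bu^d\bar F(u)\dd u .
\]
Letting $B\to\infty$ and using \eqref{ode},
\[
\liminf W\ge\int_0^\infty\max\{u,b\}^d\bar F(u)\dd u-\frac dLp=1-\frac dLp .
\]
\end{proof}

In the last range a trip may last many service times, so that many vacancies come and go while a customer is on the road.

\begin{Pro}[Slow travel]\label{slow}
If $\theta\to\infty$, then $W\to1/L$.
\end{Pro}

\begin{proof}
Let $\sigma$ be the limit of $\delta q_N(\theta\delta s)\Lambda(\theta\delta\,\mathrm ds)$, and let $\kappa$ be its total mass. We may assume that $\bar w/\delta\to u\le2\omega$. By Proposition \ref{apriori}(d), $\sigma$ is carried by $[0,u]$, so $\kappa\le u^d$.

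For fixed $B$, \eqref{RV} gives $\delta\Lambda(B\delta)\to0$, because $B\delta=(B/\theta)\theta\delta$ and $d>0$. Hence $\delta\alpha(a)\to\kappa$ uniformly for $a\le B\delta$. By Proposition \ref{echo}, $F(\delta s)\to e^{-\kappa s}$ locally uniformly.

Since $\bar w\ge\pi\ge\pi_N\int_0^\infty F(a)\dd a$, we get $\kappa>0$ and $u\ge1/\kappa$. Thus $u^L\ge\kappa u\ge1$. By Proposition \ref{apriori}(b),
\[
\liminf W\ge\int_0^u(u-s)\,\ell(\mathrm ds)=\frac{u^L}L\ge\frac1L .
\]

For the opposite bound, fix $0<s_1<s_2<1/\kappa$, and choose $B$ with $(1-e^{-\kappa B})/\kappa>s_2$. Let $\tau=\theta\delta s$ with $s_1\le s\le s_2$. Eventually $\tau\ge B\delta$, and Proposition \ref{gains}(b) with $t=B\delta$ gives $g_N(\tau)/\pi_N>\delta s_2\ge\tau/\theta$. All these customers speculate. So $\kappa\ge\kappa^{-d}$, that is, $\kappa\ge1$.

Among the measures $\sigma\le\ell$ of mass at least $1$, the restriction of $\ell$ to $[0,1]$ has the smallest first moment. Hence $\liminf C\ge\int s\,\sigma(\mathrm ds)\ge d/L$, and $\limsup W\le1-d/L=1/L$.
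\end{proof}

We now return to the original units. Let $S_e=\mu wW$ be the social benefit per unit of time in an equilibrium, and define
\[
\Phi(\theta,\gamma)=1-\Bigl(1-\frac1L\Bigr)\bigl(p(\theta)+f(\gamma)\bigr).
\]

\begin{Th}\label{T}
Under assumptions 1--7, as $x_e\to\infty$ with $r/w$ bounded,
\[
\frac{S_e}{\mu w}-\Phi(\theta,\gamma)\to0,
\]
uniformly over all speeds $v\in(0,\infty)$ and all equilibria. All limit points of $\Phi(\theta,\gamma)$ lie in $[1/L,1]$.
\end{Th}

\begin{proof}
Every sequence of parameters and equilibria has a subsequence along which $\theta\to\theta_\infty$ and $\gamma\to\gamma_\infty$ in $[0,\infty]$. Recall that $\gamma/\theta=\rho\to\infty$. If $\gamma_\infty<\infty$, then $p(\theta)\to0$ and Proposition \ref{fast} applies. If $\gamma_\infty=\infty$, then $f(\gamma)\to0$ and Proposition \ref{middle} or \ref{slow} applies. In each case $W$ and $\Phi$ have the same limit, and it lies in $[1/L,1]$. Since the sequence was arbitrary, the convergence is uniform.
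\end{proof}

\section{A loss system}

Let $S^*$ be the supremum of the long-run social benefit when a planner decides who travels and who joins. The price of anarchy of an equilibrium is $\PoA=S^*/S_e$. Our results hold for all equilibria, and so for the worst and the best one alike. The following estimate of $S^*$ holds with or without a queue.

\begin{Pro}\label{opt}
As $x_e\to\infty$, $S^*/(\mu r)\to1$ uniformly in $v$.
\end{Pro}

\begin{proof}
At most $\mu$ customers are served per unit of time, and each gains at most $r$ on average. So $S^*\le\mu r$.

Now fix $x$. Let all customers within distance $x$ travel whatever they see, and let them join only an empty system. They reach the server as a Poisson process of rate $\lambda(x)$. Since $c_t/r\le1/x_e$,
\[
\frac{S^*}{\mu r}\ge\frac{\lambda(x)}{\mu+\lambda(x)}-\frac{x\lambda(x)}{\mu x_e}.
\]
Let first $x_e\to\infty$ and then $x\to\infty$.
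\end{proof}

\begin{Th}\label{loss}
In the loss system, with $1<L<\infty$ and a service time that has a density,
\[
\PoA=\frac{L}{L-(L-1)\bigl(p(\theta)+f(\gamma)\bigr)}+o(1)\qquad\text{as }x_e\to\infty,
\]
uniformly over all speeds and all equilibria. In particular:
\begin{itemize}
\item $\limsup\PoA\le L$.
\item $\PoA\to L$ if and only if $\min\{\gamma,1/\theta\}\to0$.
\item $\PoA\to1$ if and only if $\gamma\to\infty$ and $\limsup\theta\le1$.
\end{itemize}
\end{Th}

\begin{proof}
The formula follows from Theorem \ref{T} and Proposition \ref{opt}, since $w=r$. Along a subsequence on which $\theta$ and $\gamma$ converge, $p(\theta)+f(\gamma)$ tends to $f(\gamma_\infty)$ if $\gamma_\infty<\infty$, and to $p(\theta_\infty)$ otherwise. This limit is at most $1$. It equals $1$ exactly when $\gamma_\infty=0$ or $\theta_\infty=\infty$. It equals $0$ exactly when $\gamma_\infty=\infty$ and $\theta_\infty\le1$.
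\end{proof}

The value $L$ of \cite{HNS} is thus the worst limit over all speeds. It is also the correct limit when $v$ is fixed, for then $\theta\to\infty$. The answer is different when the radius $x_e$ is large because travel is fast. Suppose that time on the road costs $c>0$ per unit, so that $c_t=c/v$.

\begin{Co}\label{time}
In the loss system, fix $R$, $c_w$ and $c$, and let $c_t=c/v$ with $v\to\infty$. Then $\theta=(R\mu-c_w)/c$ is constant, and
\[
\PoA\to\frac L{L-(L-1)p(\theta)}<L .
\]
The limit equals $1$ if and only if $\theta\le1$.
\end{Co}

\begin{proof}
Here $x_e=rv/c\to\infty$ and $\gamma=\theta\rho\to\infty$, so Theorem \ref{loss} applies with $f(\gamma)\to0$.
\end{proof}

\begin{Ex}\normalfont
A uniform linear city has $L=2$, and a uniform planar city has $L=3$. The limits in Corollary \ref{time} are as follows.
\begin{center}
\begin{tabular}{l|ccccc|c}
$\theta$ & $\le1$ & $1.5$ & $2$ & $3$ & $5$ & instantaneous model\\ \hline
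line & 1 & 1.41 & 1.66 & 1.89 & 1.99 & 2\\
plane & 1 & 1.64 & 2.13 & 2.68 & 2.96 & 3
\end{tabular}
\end{center}
If time on the road and time in service are valued equally, then $\theta=\nu-1$. Selfish behaviour is then asymptotically optimal exactly when $\nu\le2$, in every dimension.
\end{Ex}

Just above the transition, the wasted trips can grow faster than the reward that attracts them.

\begin{Co}\label{paradox}
In the setting of Corollary \ref{time}, the limit of $S_e$ is increasing in $R$ if $L\le2$. If $L>2$, it is strictly decreasing in $R$ when $\theta$ is slightly larger than $1$.
\end{Co}

\begin{proof}
By Theorem \ref{T}, $S_e\to cV$, where $V=\theta-(1-1/L)\,\theta p(\theta)$. For $\theta\le1$ we have $V=\theta$. For $\theta>1$ put $z=\theta p(\theta)$, so that
\[
\theta=\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2 .
\]
The derivative of $(z/2)\coth(z/2)$ is positive for $z>0$ and tends to $0$ as $z\to0$. Hence $\theta$ increases with $z$, and $\mathrm dV/\mathrm dz$ exceeds $1/L-1/2$ and tends to this value as $z\to0$.
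\end{proof}

For example, in a uniform planar city $V=1$ at $\theta=1$ and $V\approx0.94$ at $\theta=2$. Doubling the net value of the service makes the customers worse off as a group.

\section{A system with a queue}

We now take exponential service and any capacity $K\le\infty$. Recall that $N=\min\{K,\lceil\nu\rceil-1\}$, and that $x_e$, $\theta$ and $\gamma$ refer to the value $w=(\nu-N)c_w/\mu$ of the last place in the queue.

\begin{Th}\label{queue}
Let $1<L<\infty$, and fix $R$ and $c_w$. As $c_t\to0$,
\[
\PoA=\frac{\nu-1}{\nu-N}\cdot\frac L{L-(L-1)\bigl(p(\theta)+f(\gamma)\bigr)}+o(1),
\]
uniformly over all speeds and all equilibria.
\end{Th}

\begin{proof}
The ratio $r/w=(\nu-1)/(\nu-N)$ is fixed and $x_e\to\infty$. Combine Theorem \ref{T} with Proposition \ref{opt}.
\end{proof}

The first factor is the loss from waiting in a queue that is almost always full. The second is the loss on the road. With an unlimited waiting room the last place is worth little, and this can prevent speculation.

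\begin{Co}\label{geo}
Let $K=\infty$, fix $R$, $c_w$ and $c\ge c_w$, and let $c_t=c/v$ with $v\to\infty$. Then, for every intensity function with $1<L<\infty$,
\[
\PoA\to\frac{\nu-1}{\nu-N}.
\]
\end{Co}

\begin{proof}
We have $0<\nu-N\le1$, so $\theta=(\nu-N)c_w/c\le1$. Also $\gamma\to\infty$. Apply Theorem \ref{queue}.
\end{proof}

This is the ratio $r/w$ that Naor's model with identical customers has in heavy traffic, so the shape of the city no longer matters. The limit is unbounded as $\nu$ decreases to an integer larger than $1$. Travel time therefore does not cure the unboundedness found in \cite[Theorem 4.1]{HNS}. A flat fee does, and it can be chosen without knowing the intensity function.

\begin{Co}\label{fee}
Fix $R$, $c_w$ and $c$, and let $c_t=c/v$ with $v\to\infty$. Charge every customer who joins a fee $\varphi\geq0$ with
\[
0<r-\varphi\le\min\{c,c_w\}/\mu,
\]
and count the fee as a transfer. Then, in both systems and for every intensity function with $1<L<\infty$, the ratio of $S^*$ to the equilibrium social benefit tends to $1$.
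\end{Co}

\begin{proof}
The customers play the game with reward $R-\varphi$. In that game $N=1$, $\theta=\mu(r-\varphi)/c\le1$ and $\gamma\to\infty$. By Theorem \ref{T}, their benefit tends to $\mu(r-\varphi)$. By Proposition \ref{apriori}(b), the throughput tends to $\mu$, so the revenue tends to $\mu\varphi$. The sum tends to $\mu r$, which is also the limit of $S^*$.
\end{proof}

\begin{Rem}\normalfont
The results concern the limit $x_e\to\infty$, and they do not assert that the equilibrium is unique. The cases $L=1$ and $L=\infty$ are not covered. The density of the service time is needed for \eqref{palm}. With deterministic service, a customer who sees an idle server can predict the next completion, and we do not know the limit in that case.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BB} F. Baccelli and P. Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed., Springer, 2003.

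\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{CCMS} R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos and M. Scarsini, When is selfish routing bad? The price of anarchy in light and heavy traffic, \emph{Operations Research} 68 (2020), 411--434.

\bibitem{GHK} G. Gilboa-Freedman, R. Hassin and Y. Kerner, The price of anarchy in the Markovian single server queue, \emph{IEEE Transactions on Automatic Control} 59 (2014), 455--459.

\bibitem{G} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proceedings of the American Mathematical Society} 3 (1952), 170--174.

\bibitem{H} R. Hassin, \emph{Rational Queueing}, CRC Press, 2016.

\bibitem{HH} R. Hassin and M. Haviv, \emph{To Queue or Not to Queue}, Kluwer, 2003.

\bibitem{HNS} R. Hassin, I. Nowik and Y. Y. Shaki, On the price of anarchy in a single server queue with heterogenous service valuations induced by travel costs, arXiv:1610.04194.

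\bibitem{HR} R. Hassin and R. Roet-Green, On queue-length information when customers travel to a queue, \emph{Manufacturing \& Service Operations Management} 23 (2021), 989--1004.

\bibitem{HYY} S. He, Y. Yang and Y. Yu, Randomized routing to remote queues, arXiv:2505.04942.

\bibitem{M} M. Mitzenmacher, How useful is old information? \emph{IEEE Transactions on Parallel and Distributed Systems} 11 (2000), 6--20.

\bibitem{MNS} I. Moshkovitz, I. Nowik and Y. Shaki, Multi-server queue, with heterogeneous service valuations induced by travel costs, \emph{Proceedings of ICORES}, SciTePress, 2024.

\bibitem{N} P. Naor, The regulation of queue size by levying tolls, \emph{Econometrica} 37 (1969), 15--24.

\end{thebibliography}

\end{document}
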